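\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Small-Gain Proof of the $J$-Spectral Parameterization\\ of Coherent Passive Equalizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ugrinovskii and James which parameterizes suboptimal coherent equalizers of a passive linear quantum channel. As in their theorem, the thermal spectrum of the received field has full normal rank, and a $J$-spectral factor is given which, together with its leading block, is proper and stable and has a proper stable inverse. We show that the performance bound forces the normalized denominator of the free parameter to have a positive real part. Both directions of the theorem then follow from the small-gain lemma, without winding numbers or interpolation theory. We also remove a rank condition from the accompanying synthesis procedure, so that the parameterization describes exactly the signal blocks of stable passive equalizers which meet the bound.
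\end{abstract}

\section{Introduction}

The aim of this paper is to give an elementary and complete proof of the parameterization of coherent equalizers due to Ugrinovskii and James~\cite[Theorem~3]{UJ}. A coherent equalizer is a quantum system which processes the output of a quantum channel so as to recover its input. When both systems are linear and passive, the error spectrum depends on a single block $H_{11}$ of the equalizer transfer function. Given a suitable $J$-spectral factor, the theorem expresses every stable contractive $H_{11}$ that meets a prescribed error bound as a linear fractional function of a stable strict contraction~$\Theta$. The later papers~\cite{UJ2,UX} develop numerical design methods under a different factorization assumption.

The substance of the theorem is that two denominators have stable inverses, one in the map from $\Theta$ to $H_{11}$ and one in the inverse map. For both facts, the proof in~\cite{UJ} refers to the proof of Theorem~1 of its reference~13, which we have not been able to consult. Parameterizations of this kind are classical in $H_\infty$ control and interpolation~\cite{GGLD,BGR}. In the standard proof, the first denominator is handled by the small-gain lemma. The second requires a further tool: one shows that its determinant has winding number zero along the imaginary axis, and applies the argument principle. Ball and Bolotnikov~\cite{BB} review this method for Nevanlinna--Pick interpolation, along with two ways of avoiding it, based on Kre\u{\i}n space geometry and on Potapov's fundamental matrix inequality.

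In contrast with these approaches, we use the small-gain lemma for the second denominator too. Once normalized by a Schur complement, this denominator has the form $F=I+ZK$, where $K$ is a contraction, and the error bound reads $ZZ^\dagger<FF^\dagger$ on the imaginary axis. Hence $(F-I)(F-I)^\dagger<FF^\dagger$. The quadratic terms cancel and leave $F+F^\dagger>I$, so $I-tF$ is a strict contraction for a small $t>0$. The topological step thus disappears, and the maximum modulus principle is the only theorem of complex analysis that the proof needs.

Our contribution is this treatment of the second denominator; its ingredients are well known. The invertibility of functions with positive real part is basic in network theory~\cite{AV} and is used in the function theory of the Nehari problem~\cite{Garnett,AD}. The passage from $F$ to $I-tF$ is familiar from the contraction proof of the theorems of Stampacchia and Lax--Milgram~\cite{Brezis}. Our argument for the first denominator is the standard one~\cite{GGLD}.

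We also shorten the proof of~\cite[Theorem~1]{UJ}, which completes $H_{11}$ to a physically realizable equalizer, and show that its constant rank condition is unnecessary. The existence of such a completion is the classical Darlington synthesis~\cite{AV}; our point is that the formulas of~\cite{UJ} provide one for every stable contraction.

Section~\ref{sec:problem} recalls the equalization problem, and Section~\ref{sec:framework} reduces it to a problem for $H_{11}$. The main theorem is proved in Section~\ref{sec:param}; that proof uses none of the results of Section~\ref{sec:framework}. Section~\ref{sec:example} contains an example, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
All transfer functions are rational matrices with complex coefficients, and the argument $s$ is usually omitted. We write $X^H(s)=X(-s^*)^\dagger$, where $\dagger$ is the conjugate transpose, so that $X^H(i\omega)=X(i\omega)^\dagger$. A square $X$ is \emph{paraunitary} if $XX^H=I$. Also, $J=\mathrm{diag}(I_n,-I_n)$. An inequality between transfer functions means the Hermitian matrix inequality at $s=i\omega$ for every $\omega$ in the compact set $\bar{\mathbf R}=\mathbf R\cup\{\pm\infty\}$.

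A transfer function is \emph{stable} if it is proper and has no poles in $\mathrm{Re}\,s\ge0$. It is \emph{bistable} if it is square and stable and has a stable inverse. For a stable $X$, we let $\|X\|_\infty=\max_{\omega\in\bar{\mathbf R}}\|X(i\omega)\|$, where $\|\cdot\|$ is the spectral norm. A pole on the imaginary axis or at infinity makes $X(i\omega)$ unbounded. Therefore:
\begin{itemize}
\item[(B)] a transfer function which has no poles in $\mathrm{Re}\,s>0$, and is bounded on the imaginary axis outside a finite set, is stable.
\end{itemize}

\section{The coherent equalization problem}\label{sec:problem}

We adopt the model of~\cite{UJ}. The channel is a stable paraunitary transfer function with first block row $[G_{11}\ \ G_{12}]$. It maps an $n$-mode message field $u$ and an environment field $w$ to the $n$-mode received field $y=G_{11}u+G_{12}w$. The inputs are uncorrelated, with thermal intensity matrices $\Sigma_u\ge0$ and $\Sigma_w\ge0$. A \emph{passive equalizer} is a stable paraunitary transfer function $H$. Its first block row produces the estimate $\hat u=H_{11}y+H_{12}z$, where $z$ is a vacuum field and $H_{11}$ is $n\times n$. The power spectrum density of the error $\hat u-u$ is
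\begin{equation}\label{eq:Pe}
P_e=H_{11}\Psi H_{11}^H-H_{11}G_{11}(I+\Sigma_u^T)-(I+\Sigma_u^T)G_{11}^HH_{11}^H+\Sigma_u^T+2I,
\end{equation}
where
\[
\Psi=G_{11}\Sigma_u^TG_{11}^H+G_{12}\Sigma_w^TG_{12}^H
\]
is the thermal spectrum of $y$. For our purposes, (\ref{eq:Pe}) may be taken as the definition of $P_e$.

\begin{problem}\label{P1}
Given $\gamma>0$, find a passive equalizer for which $P_e<\gamma^2I$. The infimum of those $\gamma$ for which this is possible is denoted $\gamma_\circ$.
\end{problem}

\section{Reduction of Problem~\ref{P1} to the signal block}\label{sec:framework}

\subsection{Synthesis of an equalizer from $H_{11}$}

We first recall the classical spectral factorization theorem.

\begin{lemma}[Youla, Theorem~2 of~\cite{Youla}]\label{L:Youla}
Let $X=X^H$ be an $n\times n$ transfer function of normal rank $r\ge1$ which is positive semidefinite on the imaginary axis. Then $X=N^HN$, where the $r\times n$ transfer function $N$ and a rational right inverse of $N$ have no poles in $\mathrm{Re}\,s>0$. By transposition, $X$ also has a factorization $MM^H$, where the $n\times r$ transfer function $M$ and a rational left inverse of $M$ have no poles in $\mathrm{Re}\,s>0$.
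\end{lemma}

By (B), these factors are stable when $X$ is bounded on the imaginary axis.

Let $H_{11}$ be a stable $n\times n$ transfer function with $H_{11}H_{11}^H\le I$. The matrices $I-H_{11}H_{11}^H$ and $I-H_{11}^HH_{11}$ have the same eigenvalues on the imaginary axis, and hence the same normal rank $r$. If $r=0$, then $H_{11}$ is itself a passive equalizer. Otherwise, choose stable factors $B$ and $C$, of sizes $n\times r$ and $r\times n$, and a rational right inverse $R$ of $C$:
\begin{equation}\label{eq:BC}
BB^H=I-H_{11}H_{11}^H,\qquad C^HC=I-H_{11}^HH_{11},\qquad CR=I.
\end{equation}
Following~\cite{UJ}, put $D=-R^HH_{11}^HB$, and let $U$ be a stable paraunitary matrix such that $UD$ has no poles in $\mathrm{Re}\,s>0$. One choice is $U=\prod_p\frac{s-p}{s+p^*}I_r$, where $p$ runs over the poles of $D$ in $\mathrm{Re}\,s>0$, counted with multiplicity.

\begin{theorem}\label{T:completion}
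For every stable $n\times n$ transfer function $H_{11}$ with $H_{11}H_{11}^H\le I$ and $r\ge1$, the transfer function
\[
H=\begin{bmatrix}H_{11}&B\\ UC&UD\end{bmatrix}
\]
is stable and paraunitary.
\end{theorem}

\noindent\emph{Proof: }
Write $A=H_{11}$. By~(\ref{eq:BC}), $AA^H+BB^H=I$ and $BB^HA=AC^HC$. Hence
\begin{gather*}
BD^H=-BB^HAR=-AC^H,\\
CC^H+DD^H=R^H(C^HC+A^HA)C^H=R^HC^H=I.
\end{gather*}
As $U$ is paraunitary, these identities give $HH^H=I$. In particular, $H$ is bounded on the imaginary axis. It has no poles in $\mathrm{Re}\,s>0$, so it is stable by~(B). \hfill$\Box$

\subsection{The auxiliary problem}

Let $\mathcal H_{11,\gamma}$ be the set of stable $n\times n$ transfer functions $H_{11}$ such that
\begin{equation}\label{eq:feas}
P_e<\gamma^2I,\qquad H_{11}H_{11}^H\le I,
\end{equation}
and let $\gamma_\circ'=\inf\{\gamma>0:\mathcal H_{11,\gamma}\ne\emptyset\}$. Since a block of a unitary matrix is a contraction, Theorem~\ref{T:completion} has the following consequence.

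\begin{corollary}\label{C:gap}
The set $\mathcal H_{11,\gamma}$ consists exactly of the blocks $H_{11}$ of the solutions to Problem~\ref{P1}. In particular, $\gamma_\circ=\gamma_\circ'$.
\end{corollary}

In~\cite{UJ}, the completion is obtained under the additional condition (H3) that $I-H_{11}H_{11}^H$ and $I-H_{11}^HH_{11}$ have constant rank on the finite imaginary axis, and only $\gamma_\circ'\le\gamma_\circ$ is asserted in general. Equality is derived in~\cite[Theorem~2]{UJ2} under an additional matrix inequality.

\section{Parameterization of suboptimal equalizers}\label{sec:param}

We now describe the set $\mathcal H_{11,\gamma}$ under the assumption made in~\cite{UJ}.

\begin{assumption}\label{A}
The normal rank of $\Psi$ is $n$.
\end{assumption}

Let $M$ be a spectral factor of $\Psi$. That is, $M$ is a stable $n\times n$ transfer function, $\Psi=MM^H$, and $M^{-1}$ has no poles in $\mathrm{Re}\,s>0$. With $Y=H_{11}M$ and $Q=-M^{-1}G_{11}(I+\Sigma_u^T)$, equation~(\ref{eq:Pe}) becomes
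\begin{equation}\label{eq:quad}
P_e-\gamma^2I=[Y\ \ I]\,\Phi\,[Y\ \ I]^H,\qquad
\Phi=\begin{bmatrix}I&Q\\ Q^H&\Sigma_u^T+(2-\gamma^2)I\end{bmatrix}.
\end{equation}

Our tool is the small-gain lemma.

\begin{lemma}\label{L:sg}
If $X$ is square and stable and $\|X\|_\infty<1$, then $I-X$ is bistable.
\end{lemma}

\noindent\emph{Proof: }
By the maximum modulus principle, $\|X(s)\|<1$ for $\mathrm{Re}\,s\ge0$ and for $s=\infty$. Thus $I-X(s)$ is nonsingular at all these points. \hfill$\Box$

\begin{theorem}[Theorem~3 of~\cite{UJ}]\label{T:main}
Let Assumption~\ref{A} hold, and suppose that
\begin{equation}\label{eq:J}
\Phi=\Upsilon J\Upsilon^H,\qquad
\Upsilon=\begin{bmatrix}\Upsilon_1&\Upsilon_2\\ \Upsilon_3&\Upsilon_4\end{bmatrix},
\end{equation}
where the blocks are $n\times n$, and $\Upsilon$ and $\Upsilon_1$ are bistable. Then $H_{11}\in\mathcal H_{11,\gamma}$ if and only if
\begin{equation}\label{eq:param}
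H_{11}=S_2^{-1}S_1M^{-1},\qquad [S_1\ \ S_2]=[\Theta\ \ I]\,\Upsilon^{-1},
\end{equation}
for a stable $n\times n$ transfer function $\Theta$ such that $\|\Theta\|_\infty<1$ and
\begin{equation}\label{eq:contr}
(S_1M^{-1})(S_1M^{-1})^H\le S_2S_2^H.
\end{equation}
\end{theorem}

\noindent\emph{Proof: }
The stable transfer functions $K=\Upsilon_1^{-1}\Upsilon_2$ and $\Lambda=\Upsilon_4-\Upsilon_3K$ satisfy
\begin{equation}\label{eq:key}
\Upsilon\begin{bmatrix}-K\\ I\end{bmatrix}=\begin{bmatrix}0\\ \Lambda\end{bmatrix}.
\end{equation}
Multiplying by $\Upsilon^{-1}$ shows that the lower right block of $\Upsilon^{-1}$ is the inverse of $\Lambda$, so $\Lambda$ is bistable. The upper left block of~(\ref{eq:J}) reads $\Upsilon_1(I-KK^H)\Upsilon_1^H=I$, so $KK^H\le I$.

\medskip
\emph{The `only if' claim:} Let $H_{11}\in\mathcal H_{11,\gamma}$ and $Y=H_{11}M$. Define stable $Z$ and $F$ by
\[
[Z\ \ F]=\Lambda^{-1}[Y\ \ I]\,\Upsilon .
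\]
Then $F-ZK=I$ by~(\ref{eq:key}), and $ZZ^H<FF^H$ by~(\ref{eq:feas})--(\ref{eq:J}). Therefore
\[
(F-I)(F-I)^H=ZKK^HZ^H<FF^H,\qquad\text{that is,}\qquad F+F^H>I .
\]
For a sufficiently small $t>0$, it follows that
\[
(I-tF)(I-tF)^H\le\bigl(1-t+t^2\|F\|_\infty^2\bigr)I<I .
\]
By Lemma~\ref{L:sg} with $X=I-tF$, the function $F$ is bistable. Hence $\Theta=F^{-1}Z$ is stable, and $ZZ^H<FF^H$ gives $\|\Theta\|_\infty<1$. For this $\Theta$ we have $[S_1\ \ S_2]=(\Lambda F)^{-1}[Y\ \ I]$, which yields~(\ref{eq:param}). Since $S_1M^{-1}=S_2H_{11}$ and $H_{11}H_{11}^H\le I$, condition~(\ref{eq:contr}) holds as well.

\medskip
\emph{The `if' claim:} Multiplying~(\ref{eq:key}) on the left by $[S_1\ \ S_2]$ gives $S_2\Lambda=I-\Theta K$. By Lemma~\ref{L:sg} with $X=\Theta K$, the function $S_2$ is bistable. Hence $Y=S_2^{-1}S_1$ is stable, and $H_{11}=YM^{-1}$ has no poles in $\mathrm{Re}\,s>0$. Condition~(\ref{eq:contr}) says that $H_{11}H_{11}^H\le I$, so $H_{11}$ is stable by~(B). Finally, $[Y\ \ I]\,\Upsilon=S_2^{-1}[\Theta\ \ I]$, and (\ref{eq:quad}), (\ref{eq:J}) give
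\[
P_e-\gamma^2I=S_2^{-1}(\Theta\Theta^H-I)(S_2^{-1})^H<0 .
\]
Thus $H_{11}\in\mathcal H_{11,\gamma}$. \hfill$\Box$

\begin{remark}\rm
In~\cite{UJ}, stability is expressed as analyticity in some half-plane $\mathrm{Re}\,s>-\tau$, $\tau>0$. For proper rational functions this agrees with our definition, since there are finitely many poles. Properness of $\Upsilon$ is implicit in~\cite{UJ}, where $\Upsilon(i\omega)$ is evaluated on all of $\bar{\mathbf R}$; Section~\ref{sec:example} shows that the theorem fails without it. Properness of the two inverses adds nothing to the hypotheses of~\cite{UJ}. Indeed, $\Upsilon_1(\infty)$ is nonsingular because $\Upsilon_1\Upsilon_1^H\ge I$. Also, $\gamma>\gamma_\circ'$ is assumed there, so by~(\ref{eq:quad}) the matrix $\Phi(\infty)$ is positive definite on one $n$-dimensional subspace and negative definite on another. Hence $\Phi(\infty)$ and $\Upsilon(\infty)$ are nonsingular.
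\end{remark}

\begin{remark}\rm
Assumption~\ref{A} allows $M^{-1}$ to have poles on the imaginary axis or at infinity. The proof covers this case, with $S_1M^{-1}$ in~(\ref{eq:contr}) evaluated after cancellations. By continuity, it is equivalent to impose~(\ref{eq:contr}) away from these poles.
\end{remark}

\section{Example}\label{sec:example}

Consider the single mode channel $y=u$ with $\Sigma_u=1$. Then $\Psi=M=1$, $Q=-2$ and $P_e(i\omega)=|H_{11}(i\omega)-2|^2-1$. The hypotheses of Theorem~\ref{T:main} hold with
\[
\Upsilon=\begin{bmatrix}1&0\\-2&\rho\end{bmatrix},\qquad \rho=\sqrt{1+\gamma^2}.
\]
Thus $\mathcal H_{11,\gamma}$ consists of the functions $H_{11}=2+\rho\Theta$, where $\Theta$ is stable, $\|\Theta\|_\infty<1$ and $\|2+\rho\Theta\|_\infty\le1$.

When $\gamma^2>5/4$, one such function is $H_{11}=(s+2)/(2s+2)$. It violates condition (H3) of~\cite{UJ}, since $1-|H_{11}(i\omega)|^2$ vanishes at $\omega=0$ only. Theorem~\ref{T:completion} still applies. With $B=C=\sqrt3\,s/(2s+2)$ and $U=1$, it gives the passive equalizer
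\[
H=\frac1{2(s+1)}\begin{bmatrix}2+s&\sqrt3\,s\\ \sqrt3\,s&2-s\end{bmatrix}.
\]

The same channel shows why the $J$-spectral factor must be proper. Let
\[
T=\begin{bmatrix}1+s&s\\-s&1-s\end{bmatrix},\qquad\text{so that}\qquad TJT^H=J,\quad\det T=1 .
\]
Then $\Upsilon T$ also satisfies~(\ref{eq:J}). This factor and its inverse are polynomial, and its leading block $1+s$ has a stable inverse. The function $H_{11}=1$ is feasible for every $\gamma>0$. However, if $\Upsilon T$ is used in~(\ref{eq:param}), then $[\Theta\ \ 1]$ must be proportional to $[1\ \ 1]\,\Upsilon T$. This forces
\[
\Theta=\frac{(1+\rho)s+1}{(1+\rho)s-\rho},
\]
which is unstable.

\section{Conclusions}\label{sec:concl}

Under the rank and factorization hypotheses of Ugrinovskii and James, their parameterization follows from the identity~(\ref{eq:key}) and two applications of the small-gain lemma. The inequality $F+F^H>I$ takes the place of the usual winding number argument. Moreover, every transfer function which the parameterization produces extends to a passive equalizer with the same performance. As in~\cite{UJ}, the existence of the $J$-spectral factor is a hypothesis, and condition~(\ref{eq:contr}) remains a constraint on the choice of $\Theta$.

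\end{document}
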